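# The lifetime of the mean-field limit of multi-pass Stochastic Gradient Descent in ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, the training loss of multi-pass Stochastic Gradient Descent (SGD) follows a deterministic mean-field curve. In least-squares problems, the same curve describes the Stochastic Modified Equation (SME), the usual diffusion approximation of SGD. Both facts are known over a bounded number of epochs.

We determine how long they remain true. We consider ridge regression with $n\asymp d$ samples, batch size $\kappa\asymp n^\alpha$ for $\alpha\in[0,1)$, and any learning rate below the mean-field stability threshold. The first departure from the curve occurs after $n^{\beta+o(1)}$ epochs, where $\beta$ is determined by a scalar stochastic Volterra equation. Beyond this time the loss has spikes, and the highest spike within $n^a$ epochs has height $n^{(a-\beta)/(1+\beta)+o(1)}$. For SGD, $\beta$ is finite exactly when the learning rate per sample exceeds 2, and it can be arbitrarily small. For SME, $\beta$ is finite at every learning rate. Hence no polynomial time horizon is valid for all stable, strongly convex problems, and SGD separates from its diffusion approximation even in least squares.

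## 1. Introduction

Multi-pass SGD revisits a fixed training set many times. When the sample size $n$ and dimension $d$ grow proportionally, its early trajectory is well understood. Fan and Wang [FW26] proved that in multi-index models it converges, over any fixed number of epochs, to a limit described by dynamical mean-field theory (DMFT). They propose the long-time behavior of this limit as a direction for study. To draw conclusions about long runs of the algorithm, one must also know for how long the limit describes it.

Near an unstable saddle point, one expects such a description to fail quickly. We study instead the most favorable case, the ridge objective
$$
\mathcal R(\theta)=\tfrac12\|X\theta-y\|^2+\tfrac\lambda2\|\theta\|^2,\qquad\lambda>0, \tag{1.1}
$$
at learning rates for which the mean-field curve converges exponentially fast. Three lines of work bear on this problem.

1. Paquette, Paquette, Adlam and Pennington [PPAP25] showed that quadratic observables of SGD on (1.1) follow a deterministic Volterra equation over bounded times. They identified the learning rate $\eta_c$ below which this equation is stable.

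2. The DMFT limit of [FW26] is driven by a Poisson process for SGD and by a Brownian motion for the SME of [LTE17]. For (1.1), quadratic observables depend only on the first two moments of this driver, so their limits for SGD and SME agree.

3. In fixed dimension, SGD on (1.1) is a random affine recursion. Such recursions can have power-law stationary distributions [Kes73, Gol91], as observed for SGD in [GSZ21, HM21].

We show that the third phenomenon sets the exact range of validity of the first two.

### 1.1. Summary of results

Let $\eta$ be the ratio of learning rate to batch size. We define an exponent $p_*\in(2,\infty]$ from the response of one sample to its own sampling noise, and set $\beta=p_*/2-1$. For every $\eta<\eta_c$ we prove the following.

1. The training loss, norm and overlap follow the DMFT curve uniformly over $n^a$ epochs if $a<\beta$, and fail to do so if $a>\beta$.

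2. For $a>\beta$, the largest training loss is $n^{(a-\beta)/(1+\beta)+o(1)}$, and the largest single residual accounts for a loss of this order. At any prescribed time, however late, the DMFT prediction is still accurate with high probability.

3. For SGD, $\beta=\infty$ if $\eta\le2$, and $\beta<\infty$ on the non-empty interval $2<\eta<\eta_c$. For SME, $\beta$ is always finite. We give explicit two-sided bounds, which show that either process can be the first to leave the curve.

4. The tail index of the stationary distribution converges to $p_*$.

### 1.2. Related literature and technical innovations

The limit theorems for gradient flow [CCM21], SGD [PPAP25, FW26] and SME [FW26, NI26] concern time horizons that do not grow with $n$. We are not aware of an earlier sharp horizon for multi-pass SGD or SME.

Pavasovic, Durmus and Şimşekli [PDS23] show that multi-pass SGD approximately inherits the tails of one-pass SGD as the sample size grows. Jiao and Keller-Ressel [JK24] bound the tail index of homogenized SGD. That diffusion averages the squared residuals in its noise term, which removes the single-sample feedback studied here. Gess and Heydecker [GH26] obtain polynomially small probabilities for large spikes of SGD in a wide shallow network. In our setting the number of samples diverges, and each sample interacts with all the others.

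Our resolvent estimates and our Volterra equation for the loss follow the approach of [PPAP25]. We also use moment Lyapunov exponents [Arn84] and homogeneous eigenfunctions of random linear maps, as in [GL16]. Three further ingredients give estimates that are uniform in both time and dimension.

- *A local state for each sample.* We map the residual vector to $n$ points of one fixed Hilbert space. Each point follows the same dimension-free random linear flow, up to a forcing term and an error that is small in $\ell^p$ for $p>2$.
- *Growth requires localization.* Below $\eta_c$, moments of the Euclidean norm of the residual are bounded by moments of its largest coordinate and the size of the initial data, with a constant free of $n$ and $t$. This controls the errors of the local description for all time.
- *From moments to spikes.* We obtain matching exponential rates for the $p$th moment of the residual, with a prefactor $n$ in the lower bound. Letting $p\downarrow p_*$ gives the sharp probability of a spike, without any independence between samples.

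### Notational conventions

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_\infty$ for the largest absolute coordinate, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The entrywise product is $\odot$. Constants in $\lesssim$ may depend on the model and on fixed parameters such as $p$, but never on $n$ or the time $t$.

## 2. Main results

### 2.1. Model and dynamics

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y_i=\sigma^*(x_i^\top\theta^*,\varepsilon_i)$, where $\theta^*\in\mathbb R^{d\times k^*}$ and $k^*$ is fixed. Write $r^t=X\theta^t-y$ for the residual vector.

**SGD.** Let $\kappa$ be the batch size and $h=\kappa/n$. With time measured in epochs,
$$
\theta^{t+h}=\theta^t-\eta\Big(\sum_{i\in S^t}x_ir_i^t+h\lambda\theta^t\Big),\qquad t\in h\mathbb Z_+, \tag{2.1}
$$
where the $S^t$ are independent uniform subsets of $[n]$ of size $\kappa$. The process is constant between grid times.

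**SME.** With independent standard Brownian motions $W_i$,
$$
d\theta^t=-\eta(X^\top r^t+\lambda\theta^t)\,dt-\eta\sum_{i=1}^nx_ir_i^t\,dW_i^t. \tag{2.2}
$$

These are the dynamics of [FW26] for (1.1) with learning rate $\eta\kappa$, up to a change of the time unit.

### 2.2. Model assumptions

**Assumption 2.1 (Data).**

(a) $n/d\to\gamma\in(0,\infty)$.

(b) The entries of $X$ are independent, with mean 0, variance $1/d$, and $\mathbb E|x_{ij}|^q\le C_qd^{-q/2}$ for all $q$.

(c) $(\theta^0,\theta^*,\varepsilon)$ is independent of $X$. The empirical laws of the rows of $(\theta^0,\theta^*)$ and of the $\varepsilon_i$ converge almost surely, in every Wasserstein distance, to laws with finite moment generating functions near 0.

(d) $\sigma^*$ is $C^2$ with bounded first and second derivatives, and the limit of $\|y\|^2/n$ is positive.

Apart from this positivity, these are the assumptions of [FW26]. Let $\mu$ be the Marchenko–Pastur law, the limiting spectral distribution of $G=XX^\top$. It is supported in $[0,x_+]$ with $x_+=(1+\sqrt\gamma)^2$, and its first two moments are $1$ and $1+\gamma$.

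**Assumption 2.2 (Batch size and learning rate).** We have $\kappa/n^\alpha\to\bar\kappa\in(0,\infty)$ for some $\alpha\in[0,1)$. The constants $\lambda,\eta>0$ satisfy
$$
\eta<\eta_c:=2\Big(\int\frac{x^2}{x+\lambda}\,\mu(dx)\Big)^{-1}.
$$

This is the stability condition of [PPAP25]. Jensen's inequality, applied under the probability measures $x\mu(dx)$ and $\mu$, gives
$$
2+\frac{2\lambda}{1+\gamma}\le\eta_c\le2+2\lambda. \tag{2.3}
$$

We track the training loss, norm and overlap,
$$
L_n(t)=\frac{\|r^t\|^2}{2n},\qquad O_n(t)=\Big(L_n(t),\ \frac{\|\theta^t\|^2}d,\ \frac{\theta^{t\top}\theta^*}d\Big).
$$
By [FW26, Theorem 2.7 and Section 3.3], there is a deterministic curve $O(t)$, common to SGD and SME, such that $O_n(t_n)\to O(t)$ almost surely for each fixed $t$. Here $t_n\to t$ is a deterministic sequence that accounts for the change of time unit.

### 2.3. Definition of the critical exponent

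For SGD, let $Z^t=\Pi^t-t$, where $\Pi$ is a Poisson process of rate 1. For SME, let $Z$ be a standard Brownian motion. Let $\rho$ be the unique adapted càdlàg solution of the linear equation
$$
\rho^t=H(t)-\eta\int_0^tH(t-s)\rho^{s-}\,dZ^s,\qquad H(t)=\int xe^{-\eta(x+\lambda)t}\mu(dx). \tag{2.4}
$$
Informally, $\rho^t$ is the response of the residual of sample $i$ to a displacement of $\theta$ along $x_i$, when only sample $i$ contributes noise.

**Definition 2.3.** Set
$$
p_*=\sup\Big\{p\ge2:\ \sup_{t\ge0}\mathbb E|\rho^t|^p<\infty\Big\},\qquad\beta=\frac{p_*}2-1.
$$

These exponents depend only on $(\gamma,\lambda,\eta)$ and on the choice of SGD or SME.

**Theorem 2.4.** *Under Assumption 2.2, $p_*>2$, and the following hold.*

*(a) For SGD with $\eta\le2$, $p_*=\infty$.*

*(b) For SGD with $\eta>2$, we have $\mathfrak p(\lambda)\le p_*\le\mathfrak p(\lambda+\gamma)$, where $\mathfrak p(s)$ is the positive root $p$ of $(\eta-1)^p=1+p\eta s$.*

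*(c) For SME,*
$$
1+\frac{2(1+\lambda)}\eta\le p_*\le1+\frac{2(1+\lambda+\gamma)}\eta.
$$

### 2.4. The lifetime of the limit

The next theorem is our main result.

**Theorem 2.5.** *Suppose Assumptions 2.1 and 2.2 hold. For both SGD and SME, each with its own exponent:*

*(a) The curve $O(t)$ is bounded, and $\sup_{t\ge0}\mathbb P(\|O_n(t)-O(t)\|>\epsilon)\to0$ for every $\epsilon>0$.*

*(b) If $0<a<\beta$, then $\sup_{t\le n^a}\|O_n(t)-O(t)\|\to0$ in probability.*

*(c) If $a>\beta$, then*
$$
\sup_{t\le n^a}L_n(t)=n^{\frac{a-\beta}{1+\beta}+o_{\mathbb P}(1)},\qquad\sup_{t\le n^a}\|r^t\|_\infty=n^{\frac{1+a}{p_*}+o_{\mathbb P}(1)}.
$$

*In particular, for every $\epsilon>0$, the time $\tau_n=\inf\{t:\|O_n(t)-O(t)\|>\epsilon\}$ satisfies $\log\tau_n/\log n\to\beta$ in probability.*

The same estimates identify the limiting tail index.

**Theorem 2.6.** *Under the same assumptions, with probability tending to 1 over the data, the process $\theta^t$ has a unique invariant law. Its tail index $\sup\{p:\mathbb E[\|\theta\|^p\mid X,y]<\infty\}$ converges in probability to $p_*$.*

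**Remark 2.7.** A heuristic explains the exponents. In each epoch, a given residual exceeds a level $s$ with probability about $s^{-p_*}$. Over $n$ samples and $n^a$ epochs, the largest residual is therefore about $n^{(1+a)/p_*}$. It becomes visible in the loss on reaching $\sqrt n$, which happens at $a=\beta$. The proofs do not use this heuristic.

## 3. Discussion

### 3.1. No polynomial horizon holds for all stable problems

Fix $a>0$ and take $\eta=3$, so that $\mathfrak p(1/2)=2$. Choose $\lambda$ slightly above $1/2$ and $\gamma<2\lambda-1$. Then $\eta<\eta_c$ by (2.3), and $\beta<a$ for SGD by Theorem 2.4(b).

Thus the limit theorem of [FW26] cannot be extended to uniform convergence over $n^a$ epochs for any fixed $a>0$. This is so even for Gaussian data and a strongly convex quadratic objective with a stable mean-field curve.

### 3.2. SGD versus SME in least squares

A visit to a sample multiplies its residual by approximately $1-\eta$. For $\eta\le2$ this never amplifies it. In SME the corresponding factor is log-normal, so amplification is possible at every learning rate.

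For $\eta\le2$, Theorem 2.5 therefore shows that the two loss curves agree for $n^{\beta_{\rm SME}+o(1)}$ epochs and no longer. After that time, the diffusion produces spikes that SGD does not have. At large learning rates the order can reverse. Theorem 2.4 gives the following values, all of which satisfy $\eta<\eta_c$ by (2.3).

| $(\gamma,\lambda,\eta)$ | $\beta$ for SGD | $\beta$ for SME |
|---|---|---|
| $(0.8,\ 0.1,\ 0.8)$ | $\infty$ | in $[0.875,\ 1.875]$ |
| $(0.1,\ 1,\ 3)$ | in $[0.75,\ 0.875]$ | in $[1/6,\ 1/5]$ |
| $(0.1,\ 10,\ 10)$ | in $[0.25,\ 0.27]$ | in $[0.6,\ 0.61]$ |

The first row has the parameters of [FW26, Figure 1], which illustrates the agreement of the two loss curves over short times.

## 4. Conclusion

In ridge regression, the mean-field description of a single run of SGD or SME lasts for $n^{\beta+o(1)}$ epochs. The exponent $\beta$ depends on the law of the sampling noise beyond its first two moments. Several questions remain open.

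1. Does $\tau_n/n^\beta$ have a limiting distribution?
2. What is the lifetime of the limit for SGD with $\eta\le2$? We show only that it exceeds every power of $n$.
3. In non-convex models, can single-sample spikes move SGD between stable DMFT fixed points in polynomial time?

## Appendix A. The one-sample process

Throughout the appendices, $c_0=\eta\lambda/2$. The martingale inequalities that we use are collected in Appendix D.

### A.1. Bounds on the exponent

*Proof of Theorem 2.4.* Let $\nu(dx)=x\mu(dx)$, a probability measure with mean $1+\gamma$. In $L^2(\nu)$, solve
$$
dv^t=-\eta(x+\lambda)v^t\,dt-\eta\langle\mathbf 1,v^{t-}\rangle\mathbf 1\,dZ^t,\qquad v^0=\mathbf 1.
$$
Variation of constants shows that $\rho^t=\langle\mathbf 1,v^t\rangle$. Cauchy–Schwarz under $\mu$ gives $\langle\mathbf 1,v\rangle^2\le\langle v,xv\rangle$.

*Upper bounds on moments.* For SGD, this inequality gives $\frac d{dt}\|v^t\|^2\le-2\eta\lambda\|v^t\|^2$ between jumps. A jump applies $I-\eta\mathbf 1\otimes\mathbf 1$, whose norm is $\max(1,\eta-1)$. Hence
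$$
\mathbb E|\rho^t|^p\le\exp\big(t[\max(1,\eta-1)^p-1-p\eta\lambda]\big).
$$
For SME and $p\ge2$, put $\phi=(\rho^t)^2/\|v^t\|^2\in[0,1]$. By Itô's formula, the drift of $\|v^t\|^p$ is at most
$$
p\eta\|v^t\|^p\big[-\lambda-\phi+\tfrac\eta2\phi+\tfrac{(p-2)\eta}2\phi^2\big].
$$
Hence
$$
\mathbb E|\rho^t|^p\le\exp\big(p\eta t\big[\big(\tfrac{(p-1)\eta}2-1\big)_+-\lambda\big]\big).
$$
These bounds give (a) and the lower bounds on $p_*$. Since $\eta<2+2\lambda$, they also show that $\mathbb E|\rho^t|^2$ decays exponentially and that $p_*>2$.

*Lower bounds on moments.* For $b>0$, let $dD^t=-bD^{t-}dZ^t$ with $D^0=1$. The process $D$ may change sign. By the product rule, $\mathbb E[D^tv^t]$ solves the linear ODE with self-adjoint generator $\eta(b\mathbf 1\otimes\mathbf 1-x-\lambda)$. The inequalities of Hölder and Jensen give, with $p'=p/(p-1)$,
$$
\|\rho^t\|_{L^p}\|D^t\|_{L^{p'}}\ge\big\langle\mathbf 1,e^{\eta t(b\mathbf 1\otimes\mathbf 1-x-\lambda)}\mathbf 1\big\rangle\ge e^{\eta t(b-1-\gamma-\lambda)}.
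$$
For SGD with $\eta>2$, we have $D^t=(1-b)^{\Pi^t}e^{bt}$, so $\log\|D^t\|_{L^{p'}}=t[b+(|b-1|^{p'}-1)/p']$. Taking $b=1+(\eta-1)^{p-1}$ yields
$$
\mathbb E|\rho^t|^p\ge\exp\big(t[(\eta-1)^p-1-p\eta(\lambda+\gamma)]\big).
$$
For SME, $\log\|D^t\|_{L^{p'}}=b^2t/(2(p-1))$. Taking $b=\eta(p-1)$ yields
$$
\mathbb E|\rho^t|^p\ge\exp\big(p\eta t\big[\tfrac{(p-1)\eta}2-1-\lambda-\gamma\big]\big).
$$
The upper bounds on $p_*$ follow. ∎

### A.2. A realization on $\ell^2$

The comparison with dimension $n$ uses a second realization of (2.4). Let $\mathsf S$ be the left shift on $\ell^2=\ell^2(\{0,1,\dots\})$, and define
$$
w(x)=\frac{x_+-2x}{x_++\lambda},\qquad A=\Big(\frac{x_+}2+\lambda\Big)I-\frac{x_++\lambda}2\,\mathsf S,\qquad\psi=\Big(\int xw(x)^k\mu(dx)\Big)_{k\ge0}.
$$
Then $\|e^{-\eta At}\|\le e^{-c_0t}$, and $\|I-h\eta A\|\le1-hc_0$ for small $h$. For $x\in[0,x_+]$, the vector $(w(x)^k)_k$ is an eigenvector of $A$ with eigenvalue $x+\lambda$. Therefore $(e^{-\eta At}\psi)_0=H(t)$.

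Let $U^t$ be the solution operator of
$$
du^t=-\eta Au^t\,dt-\eta u_0^{t-}\psi\,dZ^t.
$$
By variation of constants, $\rho^t=(U^t\psi)_0$. Given $\psi'\in\ell^2$, let $U_h^t$ be the solution operator of
$$
u^{t+h}=(I-h\eta A)u^t-\eta\zeta^tu_0^t\psi',\qquad t\in h\mathbb Z_+.
$$
Here the $\zeta^t$ are i.i.d., with law $\mathrm{Bernoulli}(h)-h$ for SGD and $\mathcal N(0,h)$ for SME.

**Lemma A.1.** *Fix $T$ and $p\ge2$, and suppose $\|\psi'-\psi\|\le1$. There is a coupling such that, for all grid times $t\le T$ and all $\|u\|\le1$,*
$$
\mathbb E\|U_h^tu-U^tu\|^p\lesssim h+\|\psi'-\psi\|^p.
$$

*Proof.* In the Gaussian case take $\zeta^t=Z^{t+h}-Z^t$. In the Poisson case, couple these two centered variables independently across steps so that their difference has second and $p$th absolute moments $O(h^2)$.

By Lemma D.1 and Grönwall's inequality, both flows have bounded $p$th moments on $[0,T]$, and $\mathbb E\|U^su-U^{s'}u\|^p\lesssim h$ for $|s-s'|\le h$. Subtract the two equations. Freezing the coefficients over each step and replacing the noise each contribute $O(h)$ to the $p$th moment. Replacing $\psi$ contributes $O(\|\psi'-\psi\|^p)$. Grönwall's inequality completes the proof. ∎

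Let $m_p(t)=\sup_{\|u\|\le1}\mathbb E\|U^tu\|^p$. This function is locally bounded. It is submultiplicative because $Z$ has stationary independent increments. Hence
$$
\Lambda(p)=\lim_{t\to\infty}\frac{\log m_p(t)}{pt}\quad\text{exists, and}\quad m_p(t)\ge e^{p\Lambda(p)t}.
$$
The limit is finite, since $\mathbb EU^tu=e^{-\eta At}u$ and $A$ is bounded.

**Lemma A.2.** *For $p\ge2$,*
$$
m_p(t)\lesssim e^{-2c_0t}+\int_0^te^{-2c_0(t-s)}\,\mathbb E\|U^s\psi\|^p\,ds. \tag{A.1}
$$
*Moreover, $\Lambda(p)<0$ for $2\le p<p_*$. If $p_*<\infty$, then $\Lambda(p)>0$ for $p>p_*$, and $\Lambda(p)\to0$ as $p\downarrow p_*$.*

*Proof.* Take $\psi'=\psi$, and let $U_h^{s,t}$ be the discrete flow from time $s$ to time $t$. Telescoping gives
$$
U_h^tu=(I-h\eta A)^{t/h}u-\eta\sum_{s<t}\zeta^s\big((I-h\eta A)^{s/h}u\big)_0\,U_h^{s+h,t}\psi.
$$
The summands are martingale differences in reversed time. Apply Lemma D.1 with weights $e^{-c_0s}$, and let $h\to0$ using Lemma A.1. This proves (A.1).

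Variation of constants and Lemma D.1 also give
$$
\mathbb E\|U^t\psi\|^p\lesssim e^{-2c_0t}+\int_0^te^{-2c_0(t-s)}\,\mathbb E|\rho^s|^p\,ds.
$$
So if $\mathbb E|\rho^t|^p$ is bounded, then $\Lambda(p)\le0$, and if it decays exponentially, then $\Lambda(p)<0$. In particular $\Lambda(2)<0$. Conversely, $\Lambda(p)<0$ implies that $\mathbb E|\rho^t|^p$ is bounded.

By Hölder's inequality, $p\Lambda(p)$ is convex. It therefore has at most one zero in $(2,\infty)$, is negative before that zero, and is positive after it. The implications above identify the zero with $p_*$. ∎

### A.3. An expanding seminorm

**Lemma A.3.** *Let $p>p_*$ and $\Lambda=\Lambda(p)$. There is a seminorm $\mathsf N$ on $\ell^2$ with $\mathsf N(u)\lesssim\|u\|$ and*
$$
\|\mathsf N(U^tu)\|_{L^p}=e^{\Lambda t}\mathsf N(u)\quad\text{for all }u,t. \tag{A.2}
$$
*For every $\delta>0$ there is a constant $C_\delta$ such that*
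$$
|u_0|\le C_\delta\mathsf N(u)+\delta\|u\|\quad\text{for all }u. \tag{A.3}
$$

*Proof.* For $g>\Lambda$, define a norm $\mathsf N_g$ and a number $M_g$ by
$$
\mathsf N_g(u)^p=\int_0^\infty e^{-pgt}\,\mathbb E\|U^tu\|^p\,dt,\qquad M_g=\int_0^\infty e^{-pgt}m_p(t)\,dt\ge\frac1{p(g-\Lambda)}.
$$
Integrating (A.1) gives $M_g\lesssim1+\mathsf N_g(\psi)^p$, uniformly in $g$. Hence $\mathsf N_g(\psi)\to\infty$ as $g\downarrow\Lambda$, and $\mathsf N_g(u)/\mathsf N_g(\psi)\lesssim\|u\|$ for $g$ near $\Lambda$.

Since $\ell^2$ is separable, these normalized norms converge pointwise along a subsequence to a bounded seminorm $\mathsf N$ with $\mathsf N(\psi)=1$. The flow property gives
$$
\mathbb E\,\mathsf N_g(U^tu)^p=e^{pgt}\Big(\mathsf N_g(u)^p-\int_0^te^{-pgs}\,\mathbb E\|U^su\|^p\,ds\Big).
$$
Divide by $\mathsf N_g(\psi)^p$ and use dominated convergence to obtain (A.2).

For $t\le1$, the Itô isometry gives $\|U^tu-u+\eta u_0Z^t\psi\|_{L^2}\lesssim t\|u\|$. Since $\mathsf N(\psi)=1$ and $\|Z^t\|_{L^2}=\sqrt t$, it follows that
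$$
\eta\sqrt t\,|u_0|\le(1+e^\Lambda)\mathsf N(u)+Ct\|u\|.
$$
A small choice of $t$ gives (A.3). ∎

## Appendix B. Moment estimates in dimension $n$

We treat both dynamics through the scheme
$$
\theta^{t+h}=\theta^t-h\eta(X^\top r^t+\lambda\theta^t)-\eta X^\top(\zeta^t\odot r^t).
$$
SGD is the case $h=\kappa/n$ and $\zeta^t=\mathbf 1_{S^t}-h\mathbf 1$, for which
$$
\operatorname{Cov}(\zeta^t)=h(1-h)\tfrac n{n-1}\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big).
$$
The Euler scheme for SME is the case $\zeta^t\sim\mathcal N(0,hI)$, with any $h\le1/n$. All estimates below are uniform in this choice of $h$. Times lie on the grid $h\mathbb Z_+$, and $\mathbb E_s$ denotes conditional expectation given the noise before time $s$.

The residuals satisfy the closed recursion
$$
r^{t+h}=r^t-h\eta\big((G+\lambda)r^t+\lambda y\big)-\eta G(\zeta^t\odot r^t). \tag{B.1}
$$
We allow (B.1) to start from any $z\in\mathbb R^n$, and put $R_0=\|z\|+\|y\|$. We write $\Phi^t$ for its solution operator when $y$ is replaced by 0. Set
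$$
P^t=(I-h\eta(G+\lambda))^{t/h},\qquad K^t=GP^t,\qquad\hat r=-\lambda(G+\lambda)^{-1}y.
$$
Then $\mathbb E_sr^t=\hat r+P^{t-s}(r^s-\hat r)$ for $s\le t$.

### B.1. Conditions on the data

Define the *local state* of $z\in\mathbb R^n$ at sample $j$ by
$$
\pi_jz=\big((w(G)^kz)_j\big)_{k\ge0},\qquad\text{and set}\qquad[z]_p=\Big(\sum_j\|\pi_jz\|^p\Big)^{1/p}.
$$
Let $\mu_n$ be the Marchenko–Pastur law with ratio $n/d$, and define $\psi_n$ as $\psi$ with $\mu_n$ in place of $\mu$. Then $\psi_n\to\psi$ in $\ell^2$.

Let $\mathcal C$ be the circle with center $x_+/2$ and radius $x_+/2+\lambda/4$. For $\xi\in\mathcal C$, the modulus $|w(\xi)|$ is a constant less than 1, and $|1-h\eta(\xi+\lambda)|\le1-hc_0$.

**Lemma B.1.** *There is a sequence $1\le\ell_n=n^{o(1)}$ such that, with $\delta_n=\ell_n/\sqrt n$, the following hold with probability tending to 1.*

*(i) $\|G\|\le x_++\lambda/8$, $\|\theta^0\|+\|\theta^*\|\lesssim\sqrt n$, and $\|y\|\asymp\sqrt n$.*

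*(ii) For every polynomial $f$, we have $\max_{i,j}\big|f(G)_{ij}-\mathbf 1_{i=j}\int f\,d\mu_n\big|\le\delta_n\max_{\mathcal C}|f|$.*

*(iii) $\max_j\big(\|\pi_jy\|+\|\pi_j(X\theta^0-y)\|\big)\le\ell_n$.*

*Proof.* Fix $\epsilon>0$. Under Assumption 2.1(a,b), the results [BEK+14, Theorems 2.4, 2.5, 2.10 and Remarks 2.6, 2.7] give, with probability tending to 1, the bound on $\|G\|$ and
$$
\max_{\xi\in\mathcal C}\max_{i,j}\Big|(G-\xi)^{-1}_{ij}-\mathbf 1_{i=j}\int\frac{\mu_n(dx)}{x-\xi}\Big|\le n^{-1/2+\epsilon}.
$$
Cauchy's formula gives (ii) with $\ell_n=Cn^\epsilon$. The rest of (i) follows from Assumption 2.1.

For (iii), let $v$ be $y$ or $X\theta^0-y$, and let the subscript $-j$ denote deletion of row $j$. The Schur complement formula gives
$$
\big((G-\xi)^{-1}v\big)_j=(G-\xi)^{-1}_{jj}\big(v_j-x_j^\top b_j(\xi)\big),\qquad b_j(\xi)=X_{-j}^\top(X_{-j}X_{-j}^\top-\xi)^{-1}v_{-j}.
$$
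The vector $b_j(\xi)$ is independent of $x_j$, and $\|b_j(\xi)\|\le C\sqrt n$ under (i). By Rosenthal's inequality, $x_j^\top b_j(\xi)\mathbf 1\{\|b_j(\xi)\|\le C\sqrt n\}$ has bounded moments of every order. A union bound then gives $\max_j\oint_{\mathcal C}|x_j^\top b_j(\xi)|\,|d\xi|\le n^\epsilon$ with probability tending to 1.

The same argument, with the linear growth of $\sigma^*$ and the bounds $\sum_i|\varepsilon_i|^q\lesssim n$, gives $\|v\|_\infty\le n^\epsilon$. Cauchy's formula now yields (iii) with $\ell_n=Cn^\epsilon$. Finally, let $\epsilon\to0$ slowly. ∎

From now on we condition on data satisfying (i)–(iii) and take $n$ large. Since $\|w(G)\|$ is bounded away from 1, for $p\ge2$ we have
$$
\|z\|_\infty\le[z]_p\le[z]_2\lesssim\|z\|.
$$
Lemma D.1 and Grönwall's inequality give, for fixed $T$,
$$
\Big\|\max_{t\le T}\|r^t\|\Big\|_{L^p}\lesssim R_0. \tag{B.2}
$$

### B.2. Reduction to the one-sample flow

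**Lemma B.2.** *Fix $T$ and $p>2$, and put $\iota_n=n^{1/p}\delta_n\to0$. Let $U_{h,j}$ be the discrete flow of Appendix A, driven by $\zeta_j^t$ and with $\psi'=\psi_n$. For any start $z$,*
$$
\Big(\sum_j\mathbb E\max_{t\le T}\|\pi_jr^t-U_{h,j}^t\pi_jz\|^p\Big)^{1/p}\lesssim[y]_p+\iota_nR_0.
$$
*The same holds with $y$ replaced by 0.*

*Proof.* By construction, $\pi_j(G+\lambda)=A\pi_j$ and $(\pi_jz)_0=z_j$. By (ii), $\pi_jGe_l=\mathbf 1_{j=l}\psi_n+E_{jl}$ with $\|E_{jl}\|\lesssim\delta_n$. The difference $u^t=\pi_jr^t-U_{h,j}^t\pi_jz$ therefore starts at 0 and satisfies
$$
u^{t+h}=(I-h\eta A)u^t-\eta\zeta_j^tu_0^t\psi_n-h\eta\lambda\pi_jy-\eta\sum_l\zeta_l^tr_l^tE_{jl}.
$$
We have $\sum_l\|r_l^tE_{jl}\|^2\lesssim\delta_n^2\|r^t\|^2$. Lemma D.1, (B.2) and Grönwall's inequality give
$$
\Big\|\max_{t\le T}\|u^t\|\Big\|_{L^p}\lesssim\|\pi_jy\|+\delta_nR_0.
$$
Take the $\ell^p$ norm over $j$. ∎

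### B.3. Growth requires localization

For $k=1,2$, let $J_k^t=\eta^2\int x^k(1-h\eta(x+\lambda))^{2t/h}\mu_n(dx)$. Summing the geometric series gives
$$
h\sum_tJ_2^t=\int\frac{\eta x^2}{(x+\lambda)(2-h\eta(x+\lambda))}\,\mu_n(dx)\longrightarrow\frac\eta{\eta_c}<1. \tag{B.3}
$$
For $v\in\mathbb R^d$, define
$$
Q^t=\|\mathbb Er^t\|^2+h\sum_{s<t}J_2^{t-s-h}Q^s,\qquad Q_v^t=\|\mathbb E\theta^t-v\|^2+h\sum_{s<t}J_1^{t-s-h}Q^s.
$$
Put $\omega_n=\sqrt h+\delta_n$, which is bounded by a negative power of $n$.

**Lemma B.3.** *Let $p\ge2$, let $\tau\le\infty$ be a stopping time, and set*
$$
I(t)=\max_{s\le t}\big\|\,\|r^s\|_\infty\mathbf 1_{s<\tau}\big\|_{L^p}.
$$
*For any start $z$, and also with $y$ replaced by 0,*
$$
\|r^t\mathbf 1_{t\le\tau}\|_{L^p}\lesssim R_0+I(t), \tag{B.4}
$$
$$
\big\|(\|r^t\|^2-Q^t)\mathbf 1_{t\le\tau}\big\|_{L^{p/2}}\lesssim(R_0+I(t))(I(t)+\omega_nR_0). \tag{B.5}
$$
*For the original labels and initialization, and $\|v\|\lesssim\sqrt n$, the bound (B.5) also holds with $\|\theta^t-v\|^2-Q_v^t$ in place of $\|r^t\|^2-Q^t$.*

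*Proof.* **Step 1: Decomposition.** Fix $t$. The martingale $Y^s=\mathbb E_sr^t$ satisfies $\|Y^s\|\lesssim\|r^s\|+\|y\|$, and has increments
$$
\Delta^s=Y^{s+h}-Y^s=-\eta K^{t-s-h}(\zeta^s\odot r^s).
$$
Using the covariance of $\zeta^s$, and applying (ii) to the diagonal of $(K^{t-s-h})^2$, we get
$$
\mathbb E_s\|\Delta^s\|^2=h\big(J_2^{t-s-h}+O(\omega_ne^{-2c_0(t-s)})\big)\|r^s\|^2.
$$
Let $d^s=2\langle Y^s,\Delta^s\rangle+\|\Delta^s\|^2-\mathbb E_s\|\Delta^s\|^2$. These are martingale differences, and
$$
\|r^t\|^2=\|\mathbb Er^t\|^2+h\sum_{s<t}\big(J_2^{t-s-h}+O(\omega_ne^{-2c_0(t-s)})\big)\|r^s\|^2+\sum_{s<t}d^s. \tag{B.6}
$$

**Step 2: The martingale term.** On $\{t\le\tau\}$, the last sum equals $M=\sum_{s<t}d^s\mathbf 1_{s<\tau}$. Write
$$
V_1^s=(\|r^s\|+\|y\|)\mathbf 1_{s<\tau},\qquad V_2^s=(\|r^s\|_\infty+\omega_n\|r^s\|)\mathbf 1_{s<\tau}.
$$
We claim that for every $q\ge2$,
$$
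\mathbb E_s|d^s|^q\,\mathbf 1_{s<\tau}\lesssim he^{-2c_0(t-s)}(V_1^sV_2^s)^q. \tag{B.7}
$$
The term $\langle Y^s,\Delta^s\rangle$ is linear in $\zeta^s$, with coefficient vector $-\eta\,r^s\odot K^{t-s-h}Y^s$. This vector has norm $\lesssim e^{-c_0(t-s)}\|r^s\|_\infty\|Y^s\|$, so (D.2) bounds this term as required. For the quadratic term, (D.2) gives
$$
\mathbb E_s\|\Delta^s\|^{2q}\lesssim e^{-2c_0(t-s)}\Big(h^q\|r^s\|^{2q}+h\sum_j|r_j^s|^{2q}\Big).
$$
Now $h^q\le h\,\omega_n^q$ and $\sum_j|r_j^s|^{2q}\le(\|r^s\|_\infty\|r^s\|)^q$. This proves (B.7).

Let $R(t)=R_0+\max_{s\le t}\|r^s\mathbf 1_{s\le\tau}\|_{L^p}$, which is finite. If $p\ge4$, then (D.1), (B.7) and Hölder's inequality give
$$
\|M\|_{L^{p/2}}\lesssim R(t)\big(I(t)+\omega_nR(t)\big). \tag{B.8}
$$
If $2\le p<4$, the version of (D.1) for exponents in $[1,2]$ gives
$$
\|M\|_{L^{p/2}}\lesssim\Big\|\max_{s<t}e^{-c_0(t-s)/2}V_1^s\Big\|_{L^p}\,\Big\|\Big(h\sum_{s<t}e^{-c_0(t-s)}(V_2^s)^2\Big)^{1/2}\Big\|_{L^p}.
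$$
The first factor is $\lesssim R(t)$, by applying (B.2) on consecutive unit intervals and summing a geometric series. The second is $\lesssim I(t)+\omega_nR(t)$ by Minkowski's inequality. So (B.8) holds in this case too.

**Step 3: Closing the estimate.** Multiply (B.6) by $\mathbf 1_{t\le\tau}$, take $L^{p/2}$ norms, and maximize over times up to $t$. By (B.3), the term containing $J_2$ can be absorbed into the left side. This leaves
$$
R(t)^2\lesssim R_0^2+R(t)I(t)+\omega_nR(t)^2,
$$
which gives (B.4). Subtracting the equation for $Q^t$ from (B.6) and absorbing in the same way gives (B.5).

For the last statement, use the martingale $\mathbb E_s\theta^t-v$. Its increments are $-\eta X^\top P^{t-s-h}(\zeta^s\odot r^s)$, and $\|X(\mathbb E_s\theta^t-v)\|\lesssim\|r^s\|+\|y\|$. Steps 1 and 2 therefore apply with $J_1$ in place of $J_2$. Then replace $\|r^s\|^2$ by $Q^s$ using (B.5). ∎

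### B.4. Upper bounds

**Lemma B.4.**

*(a) If $2<p<p_*$, then from the original initialization,*
$$
\sup_t\mathbb E\max_{t\le s\le t+1}\|r^s\|_\infty^p\le n^{1+o(1)}.
$$

*(b) If $p>p_*$ and $g>\Lambda(p)$, then $\|r^t\|_{L^p}\lesssim e^{gt}R_0$ from any start.*

*Proof.* Choose $g'>\Lambda(p)$, with $g'<0$ in case (a) and $g'<g$ in case (b). By the definition of $\Lambda$ and Lemma A.1, there is a grid time $T$, within $h$ of a large constant, such that $\|U_{h,j}^Tu\|_{L^p}\le e^{g'T}\|u\|$ for all $u$.

Let $F(t)=\|[r^t]_p\|_{L^p}$ and $F_*(t)=\max_{s\le t}F(s)$. By (B.4) with $\tau=\infty$, we have $\|r^t\|_{L^p}\lesssim R_0+F_*(t)$. Apply Lemma B.2 from time $t$. With $e(t)=[y]_p+\iota_n(R_0+F_*(t))$, this gives
$$
F(t+T)\le e^{g'T}F(t)+Ce(t),\qquad\Big\|\max_{s\le T}[r^{t+s}]_p\Big\|_{L^p}\lesssim F(t)+e(t). \tag{B.9}
$$

In case (a), iteration gives $F_*(t)\lesssim[z]_p+e(t)$. Absorbing the term $\iota_nF_*(t)$ and using (iii), we get
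$$
\sup_tF(t)\lesssim[z]_p+[y]_p+\iota_nR_0\le n^{1/p+o(1)}.
$$
The second inequality in (B.9) then gives (a).

In case (b), let $F_k=R_0+\max_{l\le k}F(lT)$. The second inequality in (B.9) gives $F_*(kT)\lesssim F_k+\iota_nF_*(kT)$, and hence $F_*(kT)\lesssim F_k$. The first then gives
$$
F_{k+1}\le(e^{g'T}+C\iota_n)F_k+CR_0.
$$
Since $F_0\lesssim R_0$ and $0<g'<g$, we obtain $F_k\lesssim e^{gkT}R_0$. This proves (b). ∎

### B.5. Lower bounds

**Lemma B.5.** *Let $p>p_*$, $0<g<\Lambda(p)$ and $c_1>0$. If $\|z\|_\infty\ge c_1\|z\|$, then $\|\Phi^tz\|_{L^p}\gtrsim e^{gt}\|z\|$ for all $t$.*

*Proof.* Let $r^t=\Phi^tz$ and $\Lambda=\Lambda(p)$. With $\mathsf N$ from Lemma A.3, set
$$
\Psi(t)=\Big(\sum_j\mathbb E\,\mathsf N(\pi_jr^t)^p\Big)^{1/p},\qquad\Psi_*(t)=\max_{s\le t}\Psi(s).
$$
Then $\Psi(t)\lesssim\|r^t\|_{L^p}$. By (A.3), for every $\delta>0$,
$$
\big\|\,\|r^t\|_\infty\big\|_{L^p}\le C_\delta\Psi(t)+\delta\|r^t\|_{L^p}.
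$$
At $t=0$ this gives $\Psi(0)\gtrsim\|z\|$. Substituting the same inequality into (B.4), with $\delta$ small, gives $\|r^t\|_{L^p}\lesssim\Psi_*(t)$ for all $t$.

Let $T=h\lceil1/h\rceil$. By Lemma A.1 and (A.2), uniformly in $s\le T$ and $u$,
$$
\|\mathsf N(U_{h,j}^su)\|_{L^p}=e^{\Lambda s}\mathsf N(u)+o(1)\|u\|.
$$
Apply Lemma B.2 from time $t$, with $y=0$. Uniformly in $t$ and $s\le T$, we obtain
$$
|\Psi(t+s)-e^{\Lambda s}\Psi(t)|\le o(1)\|r^t\|_{L^p}\le o(1)\Psi_*(t).
$$

Suppose that $\Psi_*(kT)\le2\Psi(kT)$, which holds for $k=0$. Then $\Psi(kT+s)=(e^{\Lambda s}+o(1))\Psi(kT)$ for $s\le T$. For large $n$, it follows that $\Psi((k+1)T)\ge e^{gT}\Psi(kT)$ and that the supposition holds for $k+1$. By induction, $\Psi(t)\gtrsim e^{gt}\|z\|$. ∎

The next lemma shows that the sampling noise excites many localized directions at once. It is the source of the factor $n$ in the spike probability.

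**Lemma B.6.** *For each $b>0$ there is a constant $C_1$, not depending on $p$, with the following property. Let $t_1$ be $C_1\log n$ rounded up to the grid. If $p>p_*$, $0<g<\Lambda(p)$ and $\|z\|\le n^b$, then*
$$
\mathbb E\|r^t\|^p\gtrsim n\,e^{pg(t-t_1)}\qquad\text{for all }t\ge t_1.
$$

*Proof.* Choose $C_1$ so that $\|\mathbb Er^s-\hat r\|\le1/n$ for $s\ge t_1-1$. Let $\mathcal T$ be the set of grid times in $[t_1-1,t_1)$. Write $r^t=\Phi r^{t_1}+v$, where $(\Phi,v)$ depends only on the noise from time $t_1$ onward and $\Phi$ has the law of $\Phi^{t-t_1}$. Let $\mathbb E'$ denote expectation given $(\Phi,v)$.

The vector $r^{t_1}-\mathbb Er^{t_1}$ is a sum of martingale differences $-\eta\sum_j\zeta_j^sa_j^s$, with $a_j^s=r_j^sK^{t_1-s-h}e_j$. Put $\bar a^s=n^{-1}\sum_ja_j^s$. For both noises, $\operatorname{Cov}(\zeta^s)\succeq\frac h2(I-\frac1n\mathbf 1\mathbf 1^\top)$. Orthogonality of martingale differences and Jensen's inequality give
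$$
\mathbb E'\|r^t\|^2\gtrsim h\sum_{s\in\mathcal T}\sum_j\mathbb E'\|\Phi(a_j^s-\bar a^s)\|^2\ge\sum_j\|\Phi z^{(j)}\|^2,\qquad z^{(j)}=h\sum_{s\in\mathcal T}\mathbb E(a_j^s-\bar a^s).
$$
Since $p\ge2$, another application of Jensen's inequality yields
$$
\mathbb E\|r^t\|^p\gtrsim\sum_j\mathbb E\|\Phi z^{(j)}\|^p.
$$

Let $\bar K=h\sum_{s\in\mathcal T}K^{t_1-s-h}$. Then $\|z^{(j)}-\hat r_j\bar Ke_j\|\lesssim n^{-1/2}$ and $\|\bar K\|\lesssim1$. By (ii), $\bar K_{jj}=\int_0^1H(s)\,ds+o(1)\gtrsim1$.

We have $\|\hat r\|\asymp\sqrt n$. Let $\mathcal J=\{j:\hat r_j^2\ge\|\hat r\|^2/(2n)\}$. For $j\in\mathcal J$, the preceding bounds give $\|z^{(j)}\|_\infty\asymp\|z^{(j)}\|\asymp|\hat r_j|$, so Lemma B.5 applies to $z^{(j)}$. Finally,
$$
\sum_{j\in\mathcal J}|\hat r_j|^p\ge\Big(\frac{\|\hat r\|^2}{2n}\Big)^{p/2-1}\frac{\|\hat r\|^2}2\gtrsim n,
$$
which proves the lemma. ∎

For fixed $n$ and data, the Euler scheme converges to SME in every $L^p$, uniformly on bounded time intervals. Hence Lemmas B.4(b) and B.6 also hold for SME itself.

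## Appendix C. Proofs of the main theorems

*Proof of Theorem 2.5.* Given any horizons $T_n$, we may choose the Euler step so small that, with probability tending to 1, the scheme stays within $1/n$ of SME on $[0,T_n]$. It is therefore enough to carry out Steps 1–3 for the scheme of Appendix B. For (a), apply this observation along an arbitrary sequence of times.

**Step 1: The deterministic curve and part (a).** Form $\bar O_n(t)$ from $Q^t$ and $Q_v^t$ in the way that $O_n(t)$ is formed from $\|r^t\|^2$ and $\|\theta^t-v\|^2$. Here $v$ is 0 or a column of $\theta^*$, and the overlaps are obtained by polarization.

The functions $\|\mathbb Er^t\|^2$ and $\|\mathbb E\theta^t-v\|^2$ change by $O(hne^{-c_0t})$ in one step. Taking differences in the equation for $Q^t$ gives
$$
|Q^{t+h}-Q^t|\le Chne^{-c_0t}+h\sum_{s<t}J_2^{t-s-h}|Q^{s+h}-Q^s|.
$$
By (B.3), $h\sum_te^{c(t+h)}J_2^t$ is at most a constant less than 1 for a small $c>0$. Hence $|Q^{t+h}-Q^t|\lesssim hne^{-ct}$, and the same bound follows for $Q_v^t$. Consequently,
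$$
\|\bar O_n(t)\|\lesssim1,\qquad\|\bar O_n(t)-\bar O_n(t')\|\lesssim|e^{-ct}-e^{-ct'}|+h. \tag{C.1}
$$

Take $p\in(2,p_*)$ and $\tau=\infty$. Lemmas B.3 and B.4(a) give
$$
\sup_t\mathbb E\|O_n(t)-\bar O_n(t)\|\lesssim n^{1/p-1/2+o(1)}+\omega_n\to0.
$$
Combining this with (C.1) and the fixed-time limit from [FW26], we see that $\bar O_n(t)\to O(t)$ in probability for each $t$. By (C.1) and a finite net in the variable $e^{-ct}$, this convergence is uniform on $[0,\infty)$. This proves (a).

**Step 2: Concentration until a residual becomes large.** Fix $a,b,\epsilon>0$, and let $\tau$ be the first time that $\|r^t\|_\infty>n^b$. We claim that with probability tending to 1, for all $t\le\tau\wedge n^a$,
$$
\|O_n(t)-\bar O_n(t)\|\le n^\epsilon(1+n^{b-1/2})(n^{b-1/2}+\omega_n). \tag{C.2}
$$
Lemma B.3 applies for every $p$, with $I(t)\le n^b$. By Markov's inequality, (C.2) with $\epsilon/2$ in place of $\epsilon$ fails at a given time $t\le\tau$ with probability $O(n^{-D})$, for every $D$. For SGD, a union bound over the $O(n^{1+a})$ grid times proves the claim.

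For the Euler scheme, take the union bound over a subgrid of mesh at most $\max(h,n^{-C})$ with polynomially many points. For Gaussian noise, (D.1) and Lemma B.3 give
$$
\Big\|\max_{s\le n^{-C}}\|\theta^{t+s}-\theta^t\|\,\mathbf 1_{t\le\tau}\Big\|_{L^p}\lesssim n^{-C/2}(\sqrt n+n^b).
$$
Taking $C$ large and then $p$ large controls the times between subgrid points.

**Step 3: Part (b) and the upper bounds in (c).** Let $b>(1+a)/p_*$, and choose $p\in(2,p_*)$ with $pb>1+a$. By Lemma B.4(a),
$$
\mathbb P(\tau\le n^a)\le n^{1+a-pb+o(1)}\to0.
$$
If $a<\beta$, we can take $b<1/2$. Then (C.2) with small $\epsilon$, together with Step 1, proves (b).

If $a>\beta$, then $b>1/2$. With probability tending to 1, we get $\sup_{t\le n^a}\|r^t\|_\infty\le n^b$ and $\sup_{t\le n^a}L_n(t)\le n^{2b-1+2\epsilon}$. These are the upper bounds in (c), because
$$
\frac{2(1+a)}{p_*}-1=\frac{a-\beta}{1+\beta}.
$$

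**Step 4: The lower bounds in (c).** We now work with SGD or with SME itself. Fix $1/2<b<(1+a)/p_*$, and let $\tau'$ be the first time that $\|r^t\|\ge n^b$. Start from any $z$ with $\|z\|<n^b$. Then $\|r^{\tau'}\|\lesssim n^b$. For SME this follows from continuity, and for SGD from $\|\zeta^t\|_\infty\le1$.

Let $p>p_*$ and $\Lambda=\Lambda(p)$. For $0<\epsilon<\Lambda/2$, put $g_\pm=\Lambda\pm\epsilon$. Let $C_2=2b/\Lambda$ and $t=t_1+C_2\log n$, rounded up to the grid for SGD. Lemma B.6, and Lemma B.4(b) applied at $\tau'$ by the strong Markov property, give
$$
n\,e^{pg_-(t-t_1)}\lesssim\mathbb E\|r^t\|^p\lesssim n^{pb}+e^{pg_+t}\,n^{pb}\,\mathbb P(\tau'\le t).
$$
By the choice of $C_2$, the left side is at least $n^{1+pb}$, so the term $n^{pb}$ is negligible. Thus
$$
\mathbb P(\tau'\le t)\gtrsim n^{1-pb-pg_+C_1-2p\epsilon C_2}.
$$

We have $1-p_*b>-a$. The constant $C_1$ does not depend on $p$, and $\Lambda(p)\to0$ as $p\downarrow p_*$. Choose first $p$ close to $p_*$ and then $\epsilon$ small. This gives $\mathbb P(\tau'\le t)\ge n^{-a+c}$ for some $c>0$, uniformly in the start $z$. By the Markov property at multiples of $t=O(\log n)$,
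$$
\mathbb P(\tau'>n^a)\le(1-n^{-a+c})^{\lfloor n^a/t\rfloor}\to0.
$$
Hence $\sup_{t\le n^a}L_n(t)\ge n^{2b-1}/2$ with probability tending to 1.

Finally, let $1/2<b'<b$. By Step 2 applied with $b'$, the probability that the loss reaches $n^{2b-1}/2$ while all residuals stay below $n^{b'}$ tends to 0. So $\sup_{t\le n^a}\|r^t\|_\infty\gtrsim n^{b'}$ with probability tending to 1. Let $b'$ and $b$ increase to $(1+a)/p_*$. ∎

*Proof of Theorem 2.6.* Run two copies $\theta^t,\tilde\theta^t$ with the same noise. Their difference solves the dynamics with $y=0$. Taking expectations in (B.6), and using exponential weights as in Step 1, gives $\mathbb E\|\Phi^tz\|^2\lesssim e^{-ct}\|z\|^2$. The version of (B.6) for $\theta$ then gives
$$
\mathbb E\|\theta^t-\tilde\theta^t\|^2\lesssim e^{-ct}\|\theta^0-\tilde\theta^0\|^2.
$$
This bound passes to SME as $h\to0$. For large $t$, the transition kernel is therefore a strict contraction in Wasserstein-2 distance. So there is a unique invariant law, and $\theta^t$ converges to it from every start.

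If $2<p<p_*$, Lemmas B.3 and B.4(a) give $\sup_t\mathbb E\|\theta^t\|^p\lesssim n^{p/2}$. By Fatou's lemma, the invariant law satisfies the same bound. In particular, it gives positive mass to $\{\|X\theta-y\|\le n\}$.

If $p>p_*$, apply Lemma B.6 with $b=1$ to starting points in this set. Under the invariant law, $\mathbb E\|X\theta-y\|^p\gtrsim e^{pg(t-t_1)}$ for all $t\ge t_1$. Hence $\mathbb E\|\theta\|^p=\infty$. ∎

## Appendix D. Martingale inequalities

For martingale differences $d^s$ in a Hilbert space and $p\ge2$, the Burkholder–Rosenthal inequality [Bur73, Pin94] states that
$$
\mathbb E\max_t\Big\|\sum_{s<t}d^s\Big\|^p\le C_p\Big[\mathbb E\Big(\sum_s\mathbb E_s\|d^s\|^2\Big)^{p/2}+\sum_s\mathbb E\|d^s\|^p\Big]. \tag{D.1}
$$
For real martingales and $1\le p\le2$, it holds without the last term [Bur73].

**Lemma D.1.** *Let $p\ge2$, and let $\zeta$ be either noise vector of Appendix B or either scalar noise of Appendix A. For vectors $a_j$ in a Hilbert space, with $|a|^2=\sum_j\|a_j\|^2$,*
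$$
\mathbb E\Big\|\sum_j\zeta_ja_j\Big\|^p\lesssim(h|a|^2)^{p/2}+h\sum_j\|a_j\|^p. \tag{D.2}
$$
*For adapted $a_j^s$ and deterministic weights $0\le w_s\le1$ with $h\sum_sw_s^2\lesssim1$,*
$$
\mathbb E\max_t\Big\|\sum_{s<t}w_s\sum_j\zeta_j^sa_j^s\Big\|^p\lesssim h\sum_sw_s^2\,\mathbb E|a^s|^p.
$$
*The analogous bound holds for predictable integrals against $dZ^s$, with $\int ds$ in place of $h\sum_s$.*

*Proof.* The bound (D.2) is immediate for Gaussian noise and for scalar noise. For SGD noise, we argue as in [FW26, Lemma C.2]. We have $\sum_j\zeta_ja_j=\sum_{j\in S}(a_j-\bar a)$, where $\bar a$ is the average of the $a_j$. By [Hoe63, Theorem 4], the expectation of a convex function of this sum can only increase if the $\kappa$ indices are drawn with replacement. Applying (D.1) to the resulting independent sum gives (D.2).

The second bound follows from (D.1), (D.2) and Hölder's inequality. For integrals against $Z$, use the continuous-time form of (D.1) [Kun04, Theorem 2.11]. ∎
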